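\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lv}{\mathrm{lv}}
\newcommand{\sh}{\mathrm{sh}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{\Large Tight Bounds on Envy-Free Makespan Approximation\\ with Few Machines per Job}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much envy-freeness with payments can increase the makespan on unrelated machines when each job is suited to only a few machines. If every job has at most $d$ machines on which its cost is at most the optimal makespan $\OPT$, the worst-case ratio is exactly $d$. If every job has finite cost on at most $d\geq2$ machines, the ratio is $\Theta(d/\log d)$. More generally, if every job has at most $d$ machines on which it costs at most $B\cdot\OPT$, where $B\geq1$, the ratio is $\Theta(d/\log(2\min\{B,d\}))$. In all three statements the total number of machines is unrestricted. Earlier constructions give a lower bound of only $\Omega(\log d/\log\log d)$.
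\end{abstract}

\section{Introduction}

Suppose that a large firm must divide a set of indivisible tasks among its staff. It wants the last task finished early, and it wants to set wages so that nobody would rather have a colleague's tasks and wage. These two goals are known to conflict, and the conflict can grow with the size of the firm. In a large firm, however, a given task is usually within the competence of only a handful of people. We ask whether this limits the conflict, and by how much.

Formally, $n$ jobs are to be scheduled on $m$ unrelated machines by an \emph{envy-free} mechanism with payments, and the resulting \emph{makespan} is compared with the optimal makespan $\OPT$. Hartline, Ieong, Mu'alem, Schapira and Zohar \cite{himsz} introduced this problem and placed the best ratio between $2-1/m$ and $(m+1)/2$. Cohen, Feldman, Fiat, Kaplan and Olonetsky \cite{cffko} improved these bounds to $\Omega(\log m/\log\log m)$ and $O(\log m)$. Their hard instance is a triangular matrix followed by a \emph{ladder} of machines with costs $2,4,\dots,2^l$, and the ladder is the source of the factor $\log\log m$. Fiat and Levavi \cite{fl} modified the triangle in order to remove this factor, and announced a lower bound of $\Omega(\log m)$. Feldman, Garg, Narayan and Ponitka \cite{fgnp} report that the proof has a bug, and we do not rely on it.

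The matrices of \cite{cffko} and \cite{fl} are dense: their first job costs at most $\OPT$ on almost every machine. In terms of the number $d$ of machines suited to a job, \cite{cffko} therefore gives only $\Omega(\log d/\log\log d)$, and even the bound announced in \cite{fl} would give only $\Omega(\log d)$. We know of no earlier upper bound that depends on $d$ alone. For truthful mechanisms, instances with few machines per job were studied by Christodoulou, Koutsoupias and Kov\'acs \cite{ckk21}. There the restriction does not help in the worst case, since their lower bound of $m$ for deterministic mechanisms uses only two machines per job \cite{ckk23}.

Our contribution is to raise the lower bound in $d$ exponentially, and to prove that it cannot be raised further. Say that a machine is suited to a job if the job costs at most $B\cdot\OPT$ on it, where $B\geq1$. Let $R(d,B)$ be the worst ratio, over any number of machines, when at most $d$ machines are suited to each job. We prove that
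$$
R(d,1)=d\qquad\text{and}\qquad R(d,B)=\Theta\left(\frac{d}{\log(2\min\{B,d\})}\right),
$$
with absolute implied constants. In particular, the ratio is $\Theta(d/\log d)$ when each job has finite cost on at most $d\geq 2$ machines. The upper bounds can be attained in polynomial time at the loss of a factor of $2$.

When instances are measured by their number of finite entries per job, the logarithmic loss caused by the ladder is thus unavoidable: $\Theta(K\log K)$ finite entries per job are necessary and sufficient to force a ratio of $K$. We claim no new bound in terms of $m$ alone, but we recover the lower bound of \cite{cffko} with only $O(\log m)$ finite entries per job, which is the least possible order.

From \cite{cffko} we borrow the ladder and the cyclic shift of bundles, both of which also appear in \cite{fl}. We also follow \cite{cffko} in treating optimal bundles as single jobs, in setting aside jobs that are expensive to match, and in taking unions of envy-free allocations. Our lower bounds replace the triangle by a tree. Our main upper bound comes from a reward for bundles that makes it profitable to schedule every job, yet unprofitable to overload any machine.

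\section{Preliminaries}

An instance is a \emph{cost matrix} $(c_{i,j})$, where $c_{i,j}\in[0,\infty]$ is the cost of job $j$ on machine $i$. A \emph{bundle} is a set $A$ of jobs, and its cost on machine $i$ is $c_i(A)=\sum_{j\in A}c_{i,j}$. An \emph{allocation} is a partition $(A_1,\dots,A_m)$ of the jobs into bundles, which may be empty. The \emph{load} of machine $i$ is $c_i(A_i)$, and the makespan is the largest load. We assume that $0<\OPT<\infty$ and consider only allocations of finite makespan. We write $\log$ for the logarithm to base $2$.

An allocation with payments $p_1,\dots,p_m\in\mathbb R$ is \emph{envy-free} if
$$
p_i-c_i(A_i)\geq p_k-c_i(A_k)\qquad\text{for all machines }i,k.
$$
An allocation is \emph{locally efficient} if $\sum_ic_i(A_i)\leq\sum_ic_i(A_{\pi(i)})$ for every permutation $\pi$ of the machines. The following characterization lets us ignore the payments.

\begin{theorem}[Hartline et al.\ \cite{himsz}]
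An allocation admits envy-free payments if and only if it is locally efficient.
\end{theorem}

Infinite entries cause no difficulty here, since they only make some of the envy constraints vacuous. As observed in \cite{cffko}, the machine-by-machine union of locally efficient allocations of disjoint sets of jobs is locally efficient. This follows by adding the defining inequalities.

Let $d\geq1$ be an integer and let $1\leq B<\infty$. A matrix is \emph{$(d,B)$-sparse} if for every job $j$ at most $d$ machines $i$ satisfy $c_{i,j}\leq B\cdot\OPT$. It is \emph{$(d,\infty)$-sparse} if every job has finite cost on at most $d$ machines. The \emph{ratio} of a matrix is the least makespan of a locally efficient allocation, divided by $\OPT$. We define $R(d,B)$ as the supremum of the ratio over all $(d,B)$-sparse matrices. Clearly $R(d,B)\geq1$, and $R(d,B)$ is nonincreasing in $B$.

\section{Main Result: Lower Bounds for Sparse Cost Matrices}

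Both of our matrices are built on a rooted tree. Each node $v$ is a machine and has one job, also called $v$. The $r$th ancestor of $v$ is the node $r$ steps above it, so the $0$th ancestor is $v$ itself.

For the first matrix, let $l\geq1$ be an integer and put
$$
K=2^l,\qquad H=8(l+3)K,\qquad \lambda=1+\frac1{8K},\qquad a_r=\frac{2^{-r}+\lambda^r}{2}.
$$
Take a complete binary tree with depths $0,\dots,H$, and add $l$ ladder machines. The costs are
$$
c_{i,v}=\begin{cases}
a_r&\text{if $i$ is the $r$th ancestor of $v$, where $r\geq0$,}\\
2^s&\text{if $i$ is the $s$th ladder machine, where $1\leq s\leq l$,}\\
\infty&\text{otherwise.}
\end{cases}
$$

\begin{lemma}\label{lem:sparse}
This matrix has $\OPT=1$, and all its entries exceed $1/2$. For $1\leq B\leq\infty$, it is $(d,B)$-sparse whenever $d\geq33K\log(2\min\{B,K\})$.
\end{lemma}

\begin{proof}
We have $a_0=1$ and $a_r>1/2$. Giving each node its own job yields makespan $1$, and the job of the root costs at least $1$ everywhere.

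Each job has at most $H+1+l\leq33Kl$ finite entries, which settles the case $B>K$. Let $B\leq K$. Since $\lambda^{8K}\geq2$, the inequality $a_r\leq B$ implies $r\leq8K\log(2B)$. At most $\log B$ ladder machines have cost at most $B$. Hence a job has at most $9K\log(2B)$ entries that are at most $B$.
\end{proof}

\begin{theorem}\label{thm:binary}
Every locally efficient allocation for this matrix has makespan at least $K$.
\end{theorem}

\begin{proof}
Consider an allocation of makespan less than $K$. The last ladder machine is empty. The root holds fewer than $2K$ jobs and the $s$th ladder machine holds fewer than $K/2^s$, so the root and the ladder together hold fewer than $3K$ jobs.

Choose a leaf uniformly at random, and let $v_0,\dots,v_H$ be the path from the root to it. Move every bundle on the cycle
$$
v_H\to v_{H-1}\to\dots\to v_0\to\text{ladder }1\to\dots\to\text{ladder }l\to v_H
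$$
one step forward. We show that the expected change in total cost is negative.

The cost of the root's bundle rises by less than $2K\cdot\frac32=3K$. The bundles of the first $l-1$ ladder machines double in cost, and the last bundle is empty. These moves add at most $(l+2)K$.

A job that moves from its $r$th ancestor to its $(r+1)$st changes in cost by
$$
a_{r+1}-a_r=\frac{(\lambda-1)\lambda^r}{2}-\frac{2^{-r}}4\leq\frac{a_r}{8K}-\frac{2^{-r}}4 .
$$
On each of the machines $v_1,\dots,v_H$, the terms $a_r/(8K)$ sum to less than $1/8$. For the negative terms, consider a job of depth $t$ that is held by its $r$th ancestor, where $r<t$. This ancestor lies on the path with probability $2^{-(t-r)}$, so the job saves $2^{-t}/4$ in expectation, whatever the value of $r$. The numbers $2^{-t}$ sum to $H+1$ over all jobs, and to less than $3K$ over the jobs held by the root and the ladder. The expected change is therefore at most
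$$
(l+2)K+\frac H8-\frac{H-3K}4=-\frac K4 .
$$
Some choice of leaf lowers the total cost, so the allocation is not locally efficient.
\end{proof}

\begin{cor}\label{cor:lower}
For all $d\geq1$ and $1\leq B\leq\infty$, we have
$$
R(d,B)\geq \frac{d}{66\log(2\min\{B,d\})}.
$$
\end{cor}

\begin{proof}
Let $x=d/(33\log(2\min\{B,d\}))$. If $x<2$, then $R(d,B)\geq1>x/2$. Otherwise let $K$ be the largest power of $2$ that is at most $x$. As $K\leq d$, Lemma \ref{lem:sparse} shows that the matrix is $(d,B)$-sparse. Its ratio is at least $K>x/2$.
\end{proof}

For $B=1$, a wider tree with nearly equal costs gives the exact constant.

\begin{theorem}\label{thm:wide}
For every integer $d\geq2$ and every real $K$ with $1<K<d$, there is a $(d,1)$-sparse matrix of ratio at least $K$.
\end{theorem}

\begin{proof}
Fix a real $D$ with $K<D<d$. As $\lambda$ decreases to $1$, the quotient $(1-\lambda^{1-D})/(\lambda-1)$ tends to $D-1$. We can thus choose $\lambda>1$ such that $\lambda^{1-D}\geq1/2$ and
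$$
\gamma:=1-\lambda^{1-D}-(\lambda-1)(K-1)>0.
$$
Choose integers $H>2K^2/\gamma$ and $b\geq2KH$. Take a complete $b$-ary tree with depths $0,\dots,H$, and one extra machine. Job $v$ costs $1$ on machine $v$, costs $\lambda^{r-D}$ on the $r$th ancestor of $v$ for $r\geq1$, costs $K$ on the extra machine, and costs $\infty$ elsewhere. As before, $\OPT=1$. A proper ancestor has cost at most $1$ only if $r\leq D<d$, so the matrix is $(d,1)$-sparse.

Consider an allocation of makespan less than $K$. The extra machine is empty, and every machine holds fewer than $2K$ jobs. An internal node and its ancestors together hold fewer than $2KH\leq b$ jobs, so some child of that node holds its own job. Hence there is a path $v_0,\dots,v_H$ from the root to a leaf on which each of $v_1,\dots,v_H$ holds its own job.

Move the bundle of $v_i$ to $v_{i-1}$ for each $i\geq1$, the bundle of $v_0$ to the extra machine, and the empty bundle of the extra machine to $v_H$. For $i\geq1$, the cost of job $v_i$ falls by $1-\lambda^{1-D}$. The other jobs in its bundle have total cost less than $K-1$, and this cost is multiplied by $\lambda$. So each of these $H$ bundles becomes cheaper by at least $\gamma$. The cost of the root's bundle rises by less than $2K^2<\gamma H$. The allocation is therefore not locally efficient.
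\end{proof}

By taking $\lambda$ close to $1$, we can make every entry of this matrix exceed any given $B<1$. Counting only the machines of cost at most $B\cdot\OPT$ with $B<1$ would thus give no bound on the ratio at all. This is why we require $B\geq1$.

\section{Matching Upper Bounds}

In this section we start from an allocation of makespan at most $\tau$, and assume that every job costs at most $B\tau$ on at most $d$ machines, where $1\leq B<\infty$. We scale the costs so that $\tau=1$. Running times refer to rational or infinite costs, and are polynomial in $d$ and the size of the input.

Merge each nonempty bundle of the given allocation into a single job. A merged job still costs at most $B$ on at most $d$ machines, and it suffices to allocate the merged jobs. Among the one-to-one assignments of these jobs to machines that use only costs at most $1$, take one of least total cost. We call the machine of a job in this assignment its \emph{home}, and name each job after its home. The jobs now form a set $J\subseteq\{1,\dots,m\}$, and $c_{j,j}\leq1$ for all $j\in J$.

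\begin{theorem}\label{thm:color}
Under these assumptions, a locally efficient allocation of makespan at most $d$ exists and can be found in polynomial time.
\end{theorem}

\begin{proof}
For $j,k\in J$, draw an arc from $j$ to $k$ if $c_{k,j}<c_{j,j}$. Every out-degree is at most $d-1$. There is no directed cycle, because moving the jobs along it would contradict the choice of homes. We can therefore color $J$ properly with $d$ colors, by coloring each job after its out-neighbors. Any jobs $j,k$ of the same color satisfy $c_{k,j}\geq c_{j,j}$.

For each color, take a minimum-cost one-to-one assignment of the jobs of that color to the $m$ machines. It is a locally efficient allocation of those jobs. Suppose that some job $j_0$ costs more in it than at home. Send $j_0$ home. If this displaces a job $j_1$, send $j_1$ home, and continue until we reach a free machine, possibly the one vacated by $j_0$. Every displaced job was on the home of a job of its own color, so its cost does not rise. The total cost falls, which is a contradiction.

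Each of the $d$ assignments thus has makespan at most $1$, and we take their union.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose in addition that $B$ is a power of $16$ with $2^{20}\leq B\leq d$. Then a locally efficient allocation of makespan at most $180\lceil16d/\log B\rceil$ exists and can be found in polynomial time.
\end{theorem}

The proof uses three lemmas. The first sorts the machines into levels so that a job is expensive on all machines far below its own level. The other two concern a reward for bundles that is defined from these levels. Write
$$
E_j=\{k:c_{k,j}\leq B\},\qquad g=\lceil\log(8d)\rceil .
$$
The level of a job will be the level of its home.

\begin{lemma}\label{lem:levels}
In polynomial time we can find an integer level $\lv(k)\geq0$ for each machine $k$, and a machine $h(j)$ for each job $j$, with the following properties:
\begin{enumerate}
\item If $k\in E_j$, then $\lv(j)\leq\lv(k)+g$.
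\item We have $\lv(h(j))\in\{\lv(j),\lv(j)+1\}$, and $h$ is one-to-one on the jobs of each level.
\item If $j_0,\dots,j_s$ are distinct jobs of the same level, where $s\geq0$, then
$$
\sum_{r=0}^sc_{h(j_r),j_r}\leq8+\sum_{r=1}^sc_{h(j_{r-1}),j_r}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Start with all levels equal to $0$. Given the current levels, let $P_t$ be the following minimum-cost matching problem. Each job of level $t$ is either rejected, at a cost of $8$, or assigned to a machine of level $t$ or $t+1$, and each machine takes at most one job. Compute an optimal solution of every $P_t$, apply one of the following rules, and repeat until neither rule applies.
\begin{itemize}
\item[(a)] If one of the solutions rejects a job $j$, raise $\lv(j)$ by one.
\item[(b)] If $k\in E_j$ and $\lv(j)>\lv(k)+g$, raise $\lv(k)$ by one.
\end{itemize}

Fix any moment of this process, and let $n_t$ be the number of machines of level at least $t$. For $t\geq1$ we count the raises to level $t$ made so far. A machine raised to $t$ by rule (b) lies in $E_j$ for a job $j$ of level at least $t+g$. There are at most $dn_{t+g}$ such machines.

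For rule (a), we follow the optimal value of $P_{t-1}$, which is always nonnegative. Only three kinds of event affect it.
\begin{itemize}
\item A machine enters level $t-1$. The value rises by at most $1$, since the new job, if there is one, can be placed on the new machine. (For $t=1$, we regard all machines as entering at the start.)
\item A machine enters level $t$. The problem keeps this machine and loses the job whose home it is, if there is one. The value does not rise, and it falls by at least $8$ if rule (a) was used.
\item A machine enters level $t+1$. The problem loses this machine. The value rises by at most $8$, since a job matched to it can be rejected.
\end{itemize}
So rule (a) has raised at most $n_{t-1}/8+n_{t+1}$ machines to level $t$, and
$$
n_t\leq n_{t-1}/8+n_{t+1}+dn_{t+g}\qquad(t\geq1).
$$
Let $\mu=\max_{t\geq0}2^tn_t$, which exists because only finitely many $n_t$ are nonzero. For $t\geq1$ the inequality gives $2^tn_t\leq\mu/4+\mu/2+\mu/8<\mu$. Hence $\mu=n_0=m$. No level ever exceeds $\log m$, and the process stops after at most $m\log m$ raises.

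At the end, property (1) holds and no job is rejected. Let $h$ be given by the final solutions, so that property (2) holds. Rejecting $j_0$ and moving $j_r$ to $h(j_{r-1})$ for $1\leq r\leq s$ gives another feasible solution for their level. Property (3) says that this solution is no cheaper.
\end{proof}

Fix these levels, and set
$$
M=\left\lceil\frac{16d}{\log B}\right\rceil,\qquad\beta=1-\frac1M,\qquad\rho=B^{-1/4},\qquad Q=\left\lfloor\frac{\rho M}2\right\rfloor .
$$
Since $\log B\leq\log d\leq\sqrt d$, we have $M\geq16\sqrt d$. It follows that $M\geq16\sqrt B$, that $M\geq2(g+1)$, and that $Q\geq\rho M/4$. From $\beta^M\geq1/4$ and Bernoulli's inequality we obtain
\begin{equation}\label{eq:beta}
\beta^{2d}\geq\rho,\qquad\beta^{g+1}\geq\tfrac12,\qquad\beta^Q\geq\tfrac12 .
\end{equation}

A \emph{labeled bundle} is a bundle in which each job is labeled either a \emph{witness} or a \emph{marker}, and the markers have distinct levels. For a witness $w$, let
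$$
L_w=\{\lv(k):k\in E_w\}\cup\{\lv(k)-1:k\in E_w\},
$$
so that $|L_w|\leq2d$. Informally, a witness lists the few levels at which its bundle can be placed, and a marker is valued by its position in this list. This keeps the total number of levels out of our bounds.

Let $W$ consist of the witnesses of the bundle and $Q$ dummy witnesses, for which $L_w=\emptyset$. Let $T$ consist of the levels of the markers and the $Q$ dummy levels $-1,\dots,-Q$. The dummies are not jobs and have no cost. Define a table with rows $w\in W$ and columns $t\in T$, and its sum, by
$$
z_{w,t}=\beta^{\,|\{s\in L_w\cup T\,:\,s>t\}|},\qquad Z=\sum_{w\in W}\sum_{t\in T}z_{w,t}.
$$
Note that $Z$ does not depend on the machine holding the bundle, and depends on the markers only through their levels. Each witness owns a row, and each marker owns a column. The \emph{share} $\sh(j)$ of a job $j$ is the sum of its row or column, divided by $Z$.

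Put $G=1+\beta+\dots+\beta^{|T|-1}$. Every dummy row sums to $G$. By \eqref{eq:beta}, every row sum lies between $\rho G$ and $G$, and $G\geq Q/2$.

\begin{lemma}\label{lem:remove}
In every labeled bundle, the shares of the jobs sum to at most $2$, and each share is at most $8\sqrt B/M$. Removing a job $j$ lowers $\ln Z$ by at most $2\,\sh(j)$.
\end{lemma}

\begin{proof}
Each entry lies in one row and one column, which gives the first claim. We have $Z\geq|W|\rho G$, while a row sums to at most $G$ and a column to at most $|W|$. Since $|W|\geq Q$ and $G\geq Q/2$,
$$
\sh(j)\leq\frac2{\rho Q}\leq\frac8{\rho^2M}=\frac{8\sqrt B}M\leq\frac12 .
$$
Removing $j$ deletes its row or column and increases none of the remaining exponents. The new sum is therefore at least $(1-\sh(j))Z$. Finally, $-\ln(1-x)\leq2x$ for $0\leq x\leq1/2$.
\end{proof}

\begin{lemma}\label{lem:add}
Let $A$ be a labeled bundle, and let $k$ be a machine that lies in $E_j$ for all $j\in A$. Let $j^*\notin A$ be a job of level $t\in\{\lv(k)-1,\lv(k)\}$, and suppose that $A$ has no marker of level $t$. Then adding $j^*$ to $A$, with one of the two labels, multiplies $Z$ by at least $1+1/(4M)$.
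\end{lemma}

\begin{proof}
If $Z\leq2QG$, add $j^*$ as a witness. The old entries are unchanged, and the new row sums to at least $\rho G\geq\rho Z/(2Q)\geq Z/M$.

If $Z>2QG$, the rows of the real witnesses make up more than half of $Z$. Add $j^*$ as a marker. The sums of the dummy rows increase. Consider a real witness $w$. Since $k\in E_w$, we have $t\in L_w$. So the set $L_w\cup T$ does not change, and neither do the old entries of row $w$. Let $\beta^x$ be the new entry of this row.

By Lemma \ref{lem:levels}(1), every old column $t'$ satisfies $t'\leq\lv(k)+g\leq t+g+1$. The exponent of $z_{w,t'}$ is thus at least $x-g-1$. The exponents within a row are distinct integers, so the old row sum is at most
$$
\frac{\beta^{x-g-1}}{1-\beta}\leq2M\beta^x .
$$
Each real row therefore grows by a factor of at least $1+1/(2M)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
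We maintain disjoint labeled bundles $A_1,\dots,A_m$, initially empty, with table sums $Z_1,\dots,Z_m$. We track the potential
$$
\Phi=\sum_{i=1}^m\bigl(45M\ln Z_i-c_i(A_i)\bigr).
$$
The algorithm repeats the following steps.
\begin{enumerate}
\item Permute the labeled bundles among the machines so as to minimize the total cost.
\item If some $j\in A_i$ has $c_{i,j}>90M\,\sh(j)$, remove $j$ and return to step 1.
\item If some job is unassigned, insert it as described below and return to step 1. Otherwise stop.
\end{enumerate}
Step 1 does not lower $\Phi$, because it only permutes the numbers $Z_i$. Step 2 does not lower $\Phi$, by Lemma \ref{lem:remove}. The same lemma shows that whenever we reach step 3,
\begin{equation}\label{eq:load}
c_i(A_i)\leq180M\qquad\text{and}\qquad c_{i,j}\leq720\sqrt B\leq B
\end{equation}
for all machines $i$ and all $j\in A_i$.

Now let $j_0$ be an unassigned job, of level $t$. Given $j_r$, if machine $h(j_r)$ holds a marker of level $t$, call this marker $j_{r+1}$. These jobs are distinct. Indeed, $j_r=j_{r'}$ with $r>r'\geq1$ implies $h(j_{r-1})=h(j_{r'-1})$, and hence $j_{r-1}=j_{r'-1}$. Repeating this would show that $j_0$ is assigned. So the sequence ends at a job $j_s$ such that $k=h(j_s)$ holds no marker of level $t$.

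For each $r<s$, put $j_r$ on machine $h(j_r)$ as a marker, in place of $j_{r+1}$. This changes no $Z_i$ and does not touch $A_k$. By \eqref{eq:load} and Lemma \ref{lem:levels}(2), we may apply Lemma \ref{lem:add} to add $j_s$ to $A_k$. The term $45M\ln Z_k$ rises by at least
$$
45M\ln\left(1+\frac1{4M}\right)\geq\frac{45M}{4M+1}\geq9 .
$$
By Lemma \ref{lem:levels}(3), the total cost rises by at most $8$. So the insertion raises $\Phi$ by at least $1$, and it raises the number of assigned jobs by one.

Initially $\Phi\geq0$, and at all times $\Phi\leq90Mm\ln(Q+m)$. There are thus polynomially many insertions, and no more removals than insertions. Step 1 is a matching computation, and the table entries are rationals of polynomial length. When the algorithm stops, every job is assigned, the allocation is locally efficient by step 1, and its makespan is at most $180M$ by \eqref{eq:load}.
\end{proof}

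\begin{cor}\label{cor:main}
For all $d\geq1$ and $1\leq B\leq\infty$,
$$
R(d,1)=d\qquad\text{and}\qquad R(d,B)=\Theta\left(\frac d{\log(2\min\{B,d\})}\right).
$$
Given $d$, $B$ and a $(d,B)$-sparse matrix, the upper bounds can be attained in polynomial time at the loss of a factor of $2$.
\end{cor}

\begin{proof}
The lower bounds are Theorem \ref{thm:wide}, the trivial bound $R(1,1)\geq1$, and Corollary \ref{cor:lower}. For the upper bounds, take $\tau=\OPT$. Theorem \ref{thm:color} gives $R(d,B)\leq d$, which suffices when $\min\{B,d\}<2^{20}$. Otherwise apply Theorem \ref{thm:upper}, with $B$ replaced by the largest power of $16$ that is at most $\min\{B,d\}$.

For the last claim we use the rounding algorithm of Lenstra, Shmoys and Tardos \cite{lst}. In polynomial time, it finds some $\tau\leq\OPT$ and an allocation in which each machine receives jobs of total cost at most $\tau$, plus at most one more job of cost at most $\tau$. This splits the jobs into two sets, each with an allocation of makespan at most $\tau$. Since $\tau\leq\OPT$, the sparsity assumption of this section holds for both sets. We treat them separately and take the union.
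\end{proof}

\begin{cor}
For $K\geq2$, the least $d$ for which some $(d,\infty)$-sparse matrix has ratio at least $K$ is $\Theta(K\log K)$. In particular, a ratio of $\Omega(\log m/\log\log m)$ on $m$ machines cannot be forced with $o(\log m)$ finite entries per job. It can be forced with $O(\log m)$ finite entries per job.
\end{cor}

\begin{proof}
If such a matrix exists, Corollary \ref{cor:main} gives $K\leq d$ and $K=O(d/\log d)$, so $d=\Omega(K\log K)$. Conversely, round $K$ up to a power of $2$ and take the matrix of Theorem \ref{thm:binary}. It has $O(K\log K)$ finite entries per job and $2^{H+1}-1+l=2^{\Theta(K\log K)}$ machines. Other values of $m$ are obtained by adding machines on which all costs are infinite.
\end{proof}

\end{document}
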